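# Auditing Sum Queries under Bounded Collusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the auditing of exact sum queries over $n$ records when there are many users and at most $t$ of them collude. Security must hold against arbitrary queries, while utility is measured on uniformly random ones. Up to logarithmic factors, an auditor with unlimited time can give every user $n/t$ answers. We construct a polynomial-time simulatable online auditor that gives $n/t^2$. If queries are answered in $R$ batches and the coalition is fixed in advance, denying a small constant fraction of them at random raises this to $n/t^{2R/(R+1)}$, which is optimal for one batch.

Our main result is an attack. Assume that detecting a sparse vector planted in a random subspace is hard, and that the log of queries and denials is public. Take any polynomial-time online auditor that, with high probability, answers 51% of random queries. Then $n^{1/2+\varepsilon}$ colluders with one query each, hidden among polynomially many honest users, learn a chosen record to inverse-polynomial accuracy with non-vanishing probability. Under this assumption, the largest coalition of single-query users that an efficient online auditor can tolerate is $n^{1/2+o(1)}$.

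## 1. INTRODUCTION

A statistical database releases aggregates of sensitive values $x_1,\dots,x_n$. A hospital, for example, may let researchers pose queries such as

```
SELECT sum(TreatmentCost)
FROM   Patients
WHERE  PatientId IN MySample
```

An *auditor* either answers each query exactly or denies it, so that no individual value is disclosed.

Such a database has many users, and two harmless answers given to different users may be harmful together. If one researcher learns the sum over $Q$ and another the sum over $Q\cup\{i\}$, then between them they know $x_i$. The auditors of [2, 8, 11] therefore treat all users as one. The entire population then receives fewer than $n$ linearly independent answers, and a single malicious user can exhaust them.

Nabar, Marthi, Kenthapadi, Mishra and Motwani [11] began the study of utility by counting how many random sum queries an auditor answers. They singled out collusion as a major open problem. They also asked whether denial of service can be prevented, and whether extra denials can buy more answers later.

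We address these questions for sum queries, using their random queries to measure utility. There are $K$ users, and an unknown set of at most $t$ of them share their answers. The log of queries and denials is public. In the following summary the privacy level is constant, and logarithmic factors are suppressed.

- In Section 3 we give a deterministic polynomial-time online auditor that answers $n/t^2$ random queries for every user, whatever the other users do. With unlimited time, $n/t$ is achievable and optimal.

- In Section 4 we let the auditor answer in $R$ batches and deny an arbitrarily small constant fraction of queries at random. Against coalitions fixed in advance, it then serves $n/t^{2R/(R+1)}$ random queries per user in polynomial time.

- In Section 5 we assume that the planted sparse vector problem is hard. We show that a coalition of $n^{1/2+\varepsilon}$ single-query users, among polynomially many, defeats with non-vanishing probability every efficient online auditor that reliably answers 51% of random queries. For a constant number $R\ge7$ of batches and denial rate at most $1/400$, a coalition of size $n^{1/2+3/R+\varepsilon}$ suffices.

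For polynomially many single-query users, these results locate the largest tolerable coalition up to factors $n^{o(1)}$.

| Auditor | Can tolerate | Cannot tolerate |
|---|---|---|
| Unlimited time, online | $n$ | more than $n$ |
| Polynomial time, one batch | $n$ | more than $n$ |
| Polynomial time, $R\ge7$ batches | $n^{1/2+1/(2R)}$ | $n^{1/2+3/R+\varepsilon}$ (conditional) |
| Polynomial time, online | $n^{1/2}$ | $n^{1/2+\varepsilon}$ (conditional) |

In particular, under the assumption, no bound $n/t^{2-\varepsilon}$ can hold for efficient online auditors for all $t$. Section 2 gives background, and Section 6 lists what remains open.

## 2. BACKGROUND

### 2.1 Related Work

Dobkin, Jones and Lipton [5] protect sum queries by limiting pairwise overlaps. Chin and Özsoyoğlu [2] audit them by linear algebra. Kenthapadi, Mishra and Nissim [8] introduce simulatability and partial disclosure. The authors of [11] show that the first denial of a random sum query comes after $\Theta(n)$ queries. None of these auditors exploits a bound on collusion. Such bounds have been considered for noisy answers [20], where composition theorems apply, and the detection of colluding accounts has been studied for model extraction [9].

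Our admission test is a form of overlap control. Its security analysis is the standard block coherence argument of compressed sensing [6]. What we add is a one-sided accounting that prevents denial of service. Tropp [15] shows that random subsets of an incoherent dictionary are well conditioned when the sampling rate times the squared norm of the dictionary is small. Section 4 is in that spirit, but it keeps almost all vectors of an adversarial family whose norm may be large.

Certifying the restricted isometry property of a random matrix appears to be hard beyond sparsity $\sqrt n$ [4, 19]. This suggests our threshold but does not imply it, because an auditor may deny a few queries instead of certifying anything. Indeed, Section 4 efficiently defeats every non-adaptive attack by $n/\mathrm{polylog}\,n$ single-query users. Our attack reacts to denials. Its repeated correction of a rescaled error resembles the feedback code of Schalkwijk and Kailath [13].

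### 2.2 Preliminaries

**Users and rounds:** Each of $K$ users may pose up to $m\le n$ queries. A query is a set $Q\subseteq[n]$, and its answer $\sum_{i\in Q}x_i$ goes only to the user who posed it. An *online* auditor responds to each query at once. An *$R$-round* auditor works in $R$ rounds, and collects all queries of a round before responding to any. A user is *honest* if each of his queries is a uniformly random subset of $[n]$, independent of everything before it. The auditors we construct never consult the data when deciding, so they are simulatable [8].

**Exposure:** For a set $S$ of users, let $W_S$ be the span of the indicator vectors of the queries answered for them, and let $P_S$ be the orthogonal projection onto $W_S$. The *exposure* of $S$ is the largest leverage score,
$$\mathrm{ex}(S)=\max_i\|P_Se_i\|^2 .$$
An auditor is *$(t,\tau,\delta)$-secure* if $\Pr[\mathrm{ex}(S)>\tau]\le\delta$ for every fixed $S$ with $|S|\le t$ and every behavior of all the users. Throughout, $\tau<1$, $\delta\le1/2$ and $n\ge2$, and $c$ denotes a sufficiently small absolute constant.

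For unbounded real data, full disclosure occurs exactly when $\mathrm{ex}(S)=1$. For Gaussian data, small exposure also prevents partial disclosure, by the following routine calculation.

**Lemma 1.** *Let the $x_i$ be independent standard Gaussians, and let $0<\lambda<1\le\gamma$ and $|S|\le t$. Suppose the auditor's decisions do not consult the data, and all queries depend on the data only through answers given to $S$. Suppose the auditor is $(t,\tau,\delta)$-secure with $\tau\le c\lambda^2/(\ln(2n/\delta)\ln2\gamma)$. Then with probability at least $1-2\delta$ the following holds at all times. For every $i$ and every interval $I$ of prior probability at least $1/\gamma$, the ratio of $S$'s posterior probability of $x_i\in I$ to the prior lies in $[1-\lambda,1/(1-\lambda)]$.*

The condition on queries treats a user who encodes his answers in the public log as a colluder.

*Proof.* Fix all coins, and orthonormalize the answered queries of $S$ as $u_1,u_2,\dots$. By induction, $\langle u_j,x\rangle$ is standard Gaussian given the past, and the posterior of $x_i$ is $N(y,1-\sigma)$, where $y=\sum_j\langle u_j,x\rangle u_j(i)$ and $\sigma=\sum_ju_j(i)^2$. This posterior is a function of the view of $S$.

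For every $\theta$, the process $e^{\theta y-\theta^2\sigma/2}$ is a martingale. Put $a^2=2\tau\ln(2n/\delta)$. By security and the maximal inequality, with probability at least $1-2\delta$ we have $\sigma\le\tau$ and $|y|\le a$ for all $i$ at all times.

The logarithm of the ratio of posterior to prior density at $z$ is
$$\frac{2yz-y^2-\sigma z^2}{2(1-\sigma)}-\frac12\ln(1-\sigma),$$
which then lies between $-2a|z|-a^2-\tau z^2$ and $2a|z|+\tau$. Put $D=4\ln2\gamma$. Under the prior, $E[e^{z^2/4}\mid I]\le e^{D/4}$, and hence $E[z^2\mid I]\le D$. Also $2a|z|\le\theta z^2/4+4a^2/\theta$ for $\theta=4a/\sqrt D\le1$. Jensen's inequality now bounds the absolute logarithm of the ratio on $I$ by $2a\sqrt D+a^2+\tau D\le\lambda$. ∎

**Planted sparse vectors:** We are given $b_1,\dots,b_N\in\mathbb R^k$. In the *null* case they are independent $N(0,I)$ vectors. In the *planted* case we draw a uniform unit vector $w$ and independent scalars $\xi_j$, each equal to $0$ with probability $1-\rho$ and drawn from $N(0,1/\rho)$ otherwise. Then $b_j\sim N(\xi_jw,\,I-ww^T)$ independently.

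**Hypothesis 1.** *For every constant $\varepsilon>0$, if $N\ge k$ and $\rho=k^{\varepsilon-1}\sqrt N\le1$, then no polynomial-time test distinguishes the two cases with error probabilities tending to $0$.*

Mao and Wein [10] prove hardness in this regime for low-degree polynomials and a class of spectral methods, and expect it for all efficient algorithms. Further evidence appears in [3, 4]. Such evidence is not a proof, and it fails for some other problems [7]. We use the hypothesis only in Section 5. As is customary for this problem, algorithms may use real arithmetic and sample Gaussians.

**Tools:** We use the following standard facts. Matrix norms are spectral.

- *Nets* [18]. If a random $d\times d$ matrix $X$ has $\Pr[y^TXz>a]\le p$ for all unit $y,z$, then $\Pr[\|X\|>2a]\le81^dp$.
- *Matrix Chernoff* [16]. If $0\preceq X_j\preceq BI$ are independent $d\times d$ matrices with $\sum EX_j=\eta I$, then $\Pr[\lambda_{\min}(\sum X_j)\le\eta/2]\le de^{-\eta/(8B)}$.
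- *Matrix Bernstein* [16]. If $X_j$ are independent centered symmetric $d\times d$ matrices with $\|X_j\|\le B$ and $\|\sum EX_j^2\|\le V$, then $\Pr[\|\sum X_j\|\ge a]\le2de^{-a^2/(2V+2Ba/3)}$.
- *Gaussian concentration* [1]. A $1$-Lipschitz function $f$ of a standard Gaussian vector has $Ee^{\theta(f-Ef)}\le e^{\theta^2/2}$.

## 3. ONLINE AUDITING UNDER COLLUSION

Represent a query $Q$ by the unit vector $v=(2\cdot\mathbf 1_Q-\mathbf 1)/\sqrt n$. We introduce a dummy user $0$, who joins every coalition and begins the log with the query $[n]$. Its vector is $v_0=\mathbf 1/\sqrt n$, so that $\mathbf 1_Q=\frac{\sqrt n}2(v+v_0)$.

Let the rows of $V$ be $v_0$ and the vectors of the queries answered for $S$. There are at most $r=tm+1$ rows, and their span contains $W_S$. The squared projection of $e_i$ onto this span is $(Ve_i)^T(VV^T)^{-1}Ve_i$, and $\|Ve_i\|^2\le r/n$. Hence
$$\mathrm{ex}(S)\le\frac{r}{n\,\lambda_{\min}(VV^T)}.\tag{1}$$
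We must keep this eigenvalue large for all coalitions without enumerating them.

**Admission test:** Put
$$L=\ln(Kn/\delta),\qquad\nu=9\sqrt{(m+L)/n},\qquad\mu=3\sqrt{L/n}.$$
For each ordered pair of users we keep an $m\times m$ matrix $C_{uu'}$, initially zero. It records the overlaps of $u$'s queries with *earlier* queries of $u'$. Thus an overlap is always charged to the user who came second. The query of user $0$ counts as admitted.

> 1. Input: the $a$-th query of user $u$, with vector $v$.
> 2. For every user $u'$, including $0$ and $u$, and every $b$ such that the $b$-th query of $u'$ has already been admitted, set $C_{uu'}(a,b)=\langle v,v_{u',b}\rangle$.
> 3. If some $C_{uu'}$ has norm above $\nu$ or an entry of absolute value above $\mu$, undo step 2 and reject. Otherwise admit.
>
> **Algorithm 1: Admit**

The Gram matrix of the admitted queries of $S\cup\{0\}$ is a principal submatrix of $I+C+C^T$, where $C$ has blocks $C_{uu'}$ for $u,u'\in S\cup\{0\}$. Since $\|C\|\le(t+1)\nu\le2tν$,
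$$\text{all eigenvalues of this Gram matrix lie in }[1-4t\nu,\;1+4t\nu].\tag{2}$$
In the same way, the admitted queries of a single user have a Gram matrix of norm at most $1+2\nu$.

**Lemma 2.** *If $\nu\le1/2$, then all queries of an honest user are admitted with probability at least $1-\delta$, whatever the other users do.*

*Proof.* Let $u$ be honest and fix $u'$. Let $C'$ consist of all rows that step 2 writes into $C_{uu'}$, including any that are undone. For unit vectors $y,z$,
$$y^TC'z=\sum_ay_a\langle v_{u,a},h_a\rangle,\qquad h_a=\sum_bz_bv_{u',b},$$
where the second sum is over queries admitted before the $a$-th query of $u$. The vector $h_a$ is determined before $v_{u,a}$ is drawn, and $\|h_a\|^2\le1+2\nu\le2$.

Conditionally on the past, the $a$-th term therefore has moment generating function at most $e^{\theta^2y_a^2/n}$. It follows that $\Pr[y^TC'z>\nu/2]\le e^{-n\nu^2/16}$. By the net bound, the probability that $\|C'\|>\nu$ for some $u'$ is at most
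$$(K+1)\,81^me^{-5(m+L)}\le\delta/2 .$$

User $u$ is charged at most $2Kn^2$ inner products. By Hoeffding's inequality, the probability that one of them exceeds $\mu$ in absolute value is at most $4Kn^2e^{-9L/2}\le\delta/2$. Outside these two events, no query of $u$ is rejected. ∎

**Theorem 1.** *Suppose $m+L\le c\min(n/t^2,\ \tau n/t)$. The online auditor that answers exactly the admitted queries is deterministic, simulatable and $(t,\tau,0)$-secure. It runs in time polynomial in $n$ and the length of the log. Each honest user has all his queries answered with probability at least $1-\delta$, whatever the other users do.*

*Proof.* For small $c$ we have $4t\nu\le1/2$. By (1) and (2), $\mathrm{ex}(S)\le2r/n\le4tm/n\le\tau$ for all coalitions at once. Lemma 2 gives the utility. A decision needs only inner products and norm tests on $m\times m$ matrices. ∎

The number of users enters only through $L$, so it may be exponential in $m$. For comparison, consider the *exhaustive auditor*, which denies a query if answering it would give some set of at most $t$ users exposure above $\tau$.

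**Theorem 2.** *The exhaustive auditor is $(t,\tau,0)$-secure. If $m+L\le c\tau n/t$ and all users are honest, then with probability at least $1-\delta$ it denies nothing. Conversely, if $tm>\tau n$, answering $m$ queries for each of $t$ honest users gives them exposure above $\tau$ with probability at least $1-2^{1-(1-\tau)n}$.*

*Proof.* Security holds by definition. There are at most $K^t$ coalitions. Regard each as a single user with $tm$ queries, and apply Theorem 1 with one user, collusion bound $1$ and failure probability $\delta/K^t$. The new value of $L$ is at most $tL$. A union bound shows that answering everything is safe with probability at least $1-\delta$.

For the converse, $\mathrm{ex}(S)\ge\mathrm{tr}(P_S)/n=\dim W_S/n$. A subspace of dimension $d$ contains at most $2^d$ points of $\{0,1\}^n$ [11, Lemma 4]. So $\lfloor\tau n\rfloor+1$ random queries are linearly independent with the stated probability. ∎

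## 4. AUDITING IN ROUNDS

The gap between $n/t^2$ and $n/t$ arises because many small overlaps can add up. Such an alignment is fragile.

**Example:** Take $r$ unit vectors with pairwise inner product $-1/(r-1)$. For $r>\sqrt n$ these overlaps are no larger than those of random queries, yet the vectors sum to zero. After an $\eta$ fraction of them is removed, the smallest eigenvalue of the Gram matrix is at least $\eta$.

We show that random denials repair every such configuration, without the auditor having to find it.

> 1. Apply Algorithm 1 to the queries of the round in their order of arrival. Deny those that it rejects.
> 2. Once the round is closed, deny each of its admitted queries independently with probability $\eta$, and answer the rest.
> 3. Keep all admitted queries, answered or not, for future admission tests.
>
> **Algorithm 2: Simulatable auditor with random denials**

**Lemma 3.** *Let $\Gamma\succeq0$ be $d\times d$, and suppose every row of $\Gamma-I$ has Euclidean norm at most $\beta$. Delete each index independently with probability $\eta$. With probability at least $1-de^{-\eta/(32\beta^2)}$, the remaining principal submatrix is $\succeq(\eta/4)I$.*

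*Proof.* Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue below $1/2$. Then $\Gamma\succeq\frac12(I-\Pi)$ and $\Pi\preceq4(\Gamma-I)^2$. The latter gives $\|\Pi e_j\|^2\le4\beta^2$.

By matrix Chernoff on the range of $\Pi$, with the stated probability
$$\sum_{j\text{ deleted}}\Pi e_je_j^T\Pi\succeq\frac\eta2\,\Pi .$$
If $I_A$ projects onto the remaining coordinates, this says that $\|I_A\Pi\|^2\le1-\eta/2$. So for $z$ supported on those coordinates,
$$z^T\Gamma z\ge\tfrac12\big(\|z\|^2-\|\Pi z\|^2\big)\ge\tfrac\eta4\|z\|^2.\qquad∎$$

**Theorem 3.** *Let $0<\eta<1$, and suppose*
$$m+L\le c\,\eta^2\min(\tau,L^{-2})\,\frac{n}{t^{2R/(R+1)}}.$$
*Then Algorithm 2, run for $R$ rounds, is a polynomial-time simulatable $(t,\tau,\delta)$-secure auditor. Each query of an honest user is answered with probability at least $1-\eta-\delta$, whatever the other users do.*

*Proof.* Utility follows from Lemma 2. Fix a coalition $S$, and put $\zeta=(m+L)/n$ and $\tau'=\min(\tau,L^{-2})$. Note that $r\le n$. If $4t\nu\le1/2$, then (1) and (2) already give $\mathrm{ex}(S)\le4t\zeta\le\tau$. So assume otherwise. Then $\Lambda:=1+4t\nu\le108\,t\sqrt\zeta$.

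Put $\Lambda_1=1$, and $\Lambda_j=\Lambda$ for $j\ge2$. Define $\sigma_0=1$ and $\sigma_j=\eta\sigma_{j-1}/(13\Lambda_j)$. For $c\le1404^{-2}$,
$$\frac r{n\sigma_R}\le2t\zeta\Big(\frac{13}\eta\Big)^R\big(108\,t\sqrt\zeta\big)^{R-1}\le\Big(\frac{1404\,t}\eta\Big)^R\zeta^{(R+1)/2}\le\sqrt c\,\tau'.\tag{3}$$
In particular, $r\mu^2\le r\mu^2/\sigma_R\le9\sqrt c/L\le1$.

We claim that, with probability at least $1-\delta$, after each round $j$ the Gram matrix of $v_0$ and the queries answered for $S$ is $\succeq\sigma_jI$. By (1) and (3), this proves the theorem.

Suppose this bound holds after round $j-1$. Let $U$ have those vectors as its rows, and let $P$ project onto their span. Let $B$ have as rows the vectors of $S$ admitted in round $j$. Both $U$ and $B$ are fixed before the coins of round $j$ are tossed.

We have $\|BP\|^2\le\Lambda_j$. For $j\ge2$ this follows from (2), and for $j=1$ from $\|Bv_0\|^2\le r\mu^2$. Every row $v$ of $B$ satisfies
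$$\|Pv\|^2\le\|Uv\|^2/\sigma_{j-1}\le r\mu^2/\sigma_{j-1}.$$
Let $\Gamma=B(I-P)B^T$. The row of $\Gamma-I$ belonging to $v$ has norm at most
$$\sqrt r\,\mu+\|BP\|\,\|Pv\|\le\beta:=2\sqrt{\Lambda_jr\mu^2/\sigma_{j-1}}.$$
Moreover,
$$\frac{\eta}{32\beta^2}=\frac{13\sigma_j}{128\,r\mu^2}\ge\frac{L}{90\sqrt c}\ge2L .$$
By Lemma 3, except with conditional probability $ne^{-2L}$, the answered rows $B'$ satisfy $B'(I-P)B'^T\succeq(\eta/4)I$.

Now take any combination $h=U^Ty+B'^Tz$. Applying $I-P$ gives $\|z\|\le2\|h\|/\sqrt\eta$. Applying $P$ gives
$$\sqrt{\sigma_{j-1}}\,\|y\|\le\|h\|+\sqrt{\Lambda_j}\,\|z\|\le3\sqrt{\Lambda_j/\eta}\,\|h\| .$$
Therefore
$$\|y\|^2+\|z\|^2\le\frac{13\Lambda_j}{\eta\sigma_{j-1}}\|h\|^2=\frac{\|h\|^2}{\sigma_j},$$
which is the bound for round $j$. A failure can occur only in a round where $B$ is nonempty, and there are at most $n$ such rounds. The total failure probability is at most $n^2e^{-2L}\le\delta$. ∎

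For one round and constant $\eta$, this matches Theorem 2 up to logarithms. As $R$ grows, the exponent of $t$ returns to $2$. We next show that this loss is not peculiar to our auditors.

## 5. ATTACKING EFFICIENT AUDITORS

Fix constants $\varepsilon,\theta\in(0,1/2)$, $a>0$ and $R\ge7$. Every user poses one query. We consider two settings.

**(a) Online:** A run is *useful* if at least a $1/2+\theta$ fraction of its queries are answered. A coalition $S$ *succeeds* if $|S|\le n^{1/2+\varepsilon}$ and $\mathrm{dist}(e_1,W_S)\le n^{-a}$.

**(b) $R$ rounds of equal size:** A run is *useful* if at most a $1/400$ fraction of each round is denied. A coalition *succeeds* if $|S|\le n^{1/2+3/R+\varepsilon}$ and $\mathrm{dist}(e_1,W_S)\le1/\ln n$.

In both settings, success gives exposure $1-o(1)$. In (a), least squares recovers $x_1$ to within $n^{-a}\|x\|$. For integer data in a polynomial range and large enough $a$, rounding then recovers $x_1$ exactly.

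**Theorem 4.** *In each setting there are a polynomially bounded number of users $K(n)$ and a polynomial-time attack, in which all users outside the coalition are honest, with the following property.*

*Take any polynomial-time auditor, which may be randomized and may consult the data, and any efficiently samplable data distribution. Let $p_n$ be the probability that a run with only honest users is useful, and let $\pi_n$ be the probability that the attack succeeds. Then some polynomial-time test, with parameters as in Hypothesis 1, accepts null instances with probability at least $p_n-o(1)$ and planted instances with probability at most $\pi_n+o(1)$.*

*Consequently, under Hypothesis 1, if $p_n\to1$ then $\pi_n$ does not tend to $0$.*

The coalition will be drawn before the run starts. By averaging, such an auditor is therefore not $(t,\tau,o(1))$-secure at the stated coalition size $t$, for any constant $\tau<1$. If no efficient test has even a constant advantage, the theorem gives $\pi_n\ge p_n-o(1)$.

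### 5.1 The Attack

The coalition maintains the difference between its target and a combination of its answered queries. Each member tilts his query slightly along this difference, so that the answered queries can be used to shrink it. The coalition then rescales the difference and repeats.

**Sign vectors:** Let $k=n+1$, with coordinates $0,\dots,n$. A vector $s\in\{\pm1\}^k$ defines the query $Q(s)=\{i\in[n]:s_i=s_0\}$. A uniform $s$ gives a uniform query, and we regard honest users as drawing their queries in this way. The query determines $ss^T$. The linear map $F:\mathbb R^k\to\mathbb R^n$ with $(Fz)_i=z_i+z_0$ satisfies
$$Fs=2s_0\mathbf 1_{Q(s)},\qquad Fe_1=e_1,\qquad\|F\|=\sqrt k .$$

**Schedule:** There are $J$ phases, which in setting (b) are the rounds. Each phase consists of $M$ consecutive groups of $Z=k^{10}$ users. Put $N=JM$ and $K=NZ$, and let
$$\rho=k^{\varepsilon/2-1}\sqrt N,\qquad\Delta=\sqrt{k/M}\,\ln k,\qquad\kappa=\sqrt{2/\pi}.$$
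We choose $J$, $M$ and a target $G^*$ as follows.

- In (a), $J=\lceil\ln^2k\rceil$, $M=\lceil k\ln^4k\rceil$ and $G^*=k^{a+2}$.
- In (b), $J=R$, $M=\lceil k^{1+2/R}\ln^4k\rceil$ and $G^*=k\ln^2k$.

We take $k$ large throughout. Then $N\le k^2$, $\rho<1$ and $\Delta\le1/\ln k$.

**Weights and gains:** Write $\hat E$ for the average over all $MZ$ users of a phase. When the phase ends, give each query a weight $\omega\in[-2,2]$, with weight $0$ for denied queries, and put $H=\hat E[\omega\,ss^T]$. Choose the weights to minimize $\|I-H\|$ to within an additive $\Delta$. This is a polynomial-size convex program that depends only on the public log.

The *gain* of the phase is $g=1/(\|I-H\|+2\Delta)$. If this is less than $1$, we instead take $g=1$ and set all weights to $0$. Let $G$ be the product of the gains of all phases.

> 1. Draw $w$ and $\xi_1,\dots,\xi_N$ as in the planted distribution. Mark one uniformly random user in each group. The coalition $S$ consists of the marked users of the groups $j$ with $\xi_j\ne0$.
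> 2. Set $z=(w_1/2)e_1$.
> 3. During a phase, the member in group $j$ draws $y_j\sim N(\xi_jz,\,I-zz^T)$ and poses $Q(s_j)$, where $s_j=\mathrm{sign}(y_j)$.
> 4. After the phase, set $z\leftarrow g\big(z-\frac1{\kappa M}\sum_j\omega_j\xi_js_j\big)$, summing over its members. If $\|z\|>1/2$, give up.
>
> **Algorithm 3: The attack**

Say that the attack *completes* if it never gives up and $G\ge G^*$. In that case, unrolling step 4 shows that the final $z/G$ equals $(w_1/2)e_1$ minus a combination of sign vectors answered for $S$. Applying $F$ gives
$$\mathrm{dist}(e_1,W_S)\le\frac{\sqrt k}{G^*|w_1|}.$$
With probability $1-o(1)$ we have both $|w_1|\ge1/(\sqrt k\ln k)$ and $|S|\le2\rho N=2k^{\varepsilon/2-1}N^{3/2}$. The distance is then at most $k\ln k/G^*$. With our parameters both conditions for success hold, so
$$\pi_n\ge\Pr[\text{the attack completes}]-o(1).\tag{4}$$

### 5.2 The Reduction

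The test must imitate the attack without knowing $w$ or who belongs to the coalition. It does so by keeping a $k\times k$ matrix $T$ such that, in the planted case, $T^Tw$ is the coalition's vector $z$.

> 1. Input: $b_1,\dots,b_N$. Sample a dataset and simulate the auditor. Mark one uniformly random user in each group, and let all other users be honest.
> 2. Set $T=\frac12e_1e_1^T$.
> 3. During a phase, the marked user of group $j$ draws $y_j\sim N(T^Tb_j,\,I-T^TT)$ and poses $Q(s_j)$, where $s_j=\mathrm{sign}(y_j)$.
> 4. After the phase, set $T\leftarrow g\big(T-\frac1{\kappa M}\sum_j\omega_jb_js_j^T\big)$, summing over its marked users. If $\|T\|>1/2$, reject.
> 5. After the last phase, accept if and only if $G\ge G^*$.
>
> **Algorithm 4: The test**

**Lemma 4.** *The test accepts a planted instance with probability at most $\Pr[\text{the attack completes}]+o(1)$.*

*Proof.* Consider a modified attack in which the marked users with $\xi_j=0$ also follow step 3 of Algorithm 3.

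In the test, put $z=T^Tw$. Initially $z=(w_1/2)e_1$. Since $\langle b_j,w\rangle=\xi_j$, the update of $T$ induces exactly step 4 of Algorithm 3. Condition on $w$, the $\xi$'s, the marks and the past. Then $y_j$ is Gaussian with mean $\xi_jz$ and covariance
$$T^T(I-ww^T)T+I-T^TT=I-zz^T.$$
So until it rejects, the test generates a run of the modified attack. After a rejection, continue the run by the rules of that attack. Since $\|z\|\le\|T\|$, acceptance implies that the modified attack completes.

It remains to compare the two attacks. They differ only in groups with $\xi_j=0$, and the mark of such a group is used nowhere else. The marked sign vector has a density $f$ with respect to the uniform distribution. The corresponding ratio of Gaussian densities is at most $(1-\|z\|^2)^{-1/2}$, so $f\le2$ and $\mathrm{Var}f\le1$.

Averaged over the mark, the $Z$ sign vectors of the group have joint density $\frac1Z\sum_uf(s_u)$. Its $L^1$ distance from $1$ is at most $Z^{-1/2}$. Coupling group by group, the completion probabilities of the two attacks differ by at most $NZ^{-1/2}=o(1)$. ∎

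For the null case we first describe the sign vectors of honest users. Call a phase *typical* if

1. every product of between one and eight distinct coordinates of $s$ has $\hat E$-average at most $k^{-5}$ in absolute value, and
2. for every unit vector $h$, the fraction of users with $|\langle s,h\rangle|<1/4$ is at most $1/2+1/k$.

Condition 1 implies $\|\hat E[ss^T]-I\|\le k^{-4}$.

**Lemma 5.** *A phase of independent uniform sign vectors is typical with probability $1-e^{-\Omega(k)}$. In a typical phase, whichever queries are denied:*

*(i) if at least a $1/2+\theta/2$ fraction are answered, then $g\ge e^{\theta/100}$;*

*(ii) if at most a $1/400$ fraction are denied, then $g\ge1/(4\Delta)$.*

*Proof.* Since $MZ\ge k^{11}$, condition 1 follows from Hoeffding's inequality and a union bound.

For condition 2, we first check that $\Pr[|\langle s,h\rangle|<1/4]\le1/2$. If some $|h_i|\ge1/4$, then given the other signs, at most one value of $s_i$ puts the sum in $(-1/4,1/4)$. Otherwise the Berry–Esseen theorem, whose error is at most $0.56\sum|h_i|^3$ [14], bounds the probability by $0.2+0.28$. These slabs form a class of VC dimension $d=O(k)$. By the Vapnik–Chervonenkis inequality [17], some slab's frequency exceeds its probability by more than $1/k$ with probability at most $8(MZ+1)^de^{-MZ/(32k^2)}=e^{-\Omega(k)}$.

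(i) Give weight $1/2$ to every answered query. Condition 1 gives $H\preceq I$, and condition 2 gives $H\succeq\frac1{32}(\theta/2-1/k)I\succeq\frac\theta{80}I$. Hence $1/g\le1-\theta/80+3\Delta\le e^{-\theta/100}$.

(ii) Let $f(s)=s^TYs$ with $Y$ symmetric. Unless $f$ vanishes on the cube, normalize so that $Ef^2=1$ under the uniform distribution. Bonami's inequality for degree two [12] gives $Ef^4\le81$. The multilinear form of $f$ has at most $k^2$ coefficients, so their absolute values sum to at most $k$. By condition 1,
$$|\hat Ef^2-1|\le k^{-3},\qquad\hat Ef^4\le81+1/k .$$
Hölder's inequality, $(\hat Ef^2)^3\le(\hat E|f|)^2\,\hat Ef^4$, now gives $\hat Ef^2\le100(\hat E|f|)^2$. By Cauchy–Schwarz, the denied queries contribute at most half of $\hat E|f|$. So for every $Y$,
$$\langle Y,\hat E[ss^T]\rangle\le\hat E|f|\le2\,\hat E\big[|f|\,\mathbf 1_{\rm answered}\big]=\max_\omega\,\langle Y,H\rangle .$$
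The achievable matrices $H$ form a compact convex set. By the separation theorem, this set contains $\hat E[ss^T]$. Hence $1/g\le k^{-4}+3\Delta\le4\Delta$. ∎

**Lemma 6.** *The test accepts a null instance with probability at least $\Pr[G\ge G^*\text{ in a run with only honest users}]-o(1)$.*

*Proof.* In the null case, given the marks and the past, $y_j\sim N(0,I)$, so $s_j$ is uniform. If the test rejects, continue the run with uniform sign vectors. The run then has exactly the law of an honest run, and it is independent of the marks. It suffices to show that step 4 rejects with probability $k^{-\omega(1)}$ in each phase.

Fix a phase that starts with $\|T\|\le1/2$. Condition on everything before it, and on all its sign vectors and denials, but not on its marks. This fixes the weights, $H$ and $g$. By Lemma 5 we may assume that the phase is typical. If the weights were reset to zero, $T$ is unchanged, so assume that they were not.

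*Sampling error.* The marks of the phase are still independent and uniform. The matrix $H'=\frac1M\sum_j\omega_js_js_j^T$, summed over marked users, therefore has mean $H$. Its centered summands have norm at most $4k/M$. Since $(ss^T)^2=k\,ss^T$, its variance parameter is at most $(4k/M)\|\hat E[ss^T]\|\le8k/M$. Matrix Bernstein gives
$$\Pr[\|H'-H\|>\Delta]\le2ke^{-(\ln k)^2/20}.$$
The same argument with all weights equal to $1$ gives $\|\sum_js_js_j^T\|\le3M$, with the same failure probability. Condition now on marks for which both bounds hold.

*Noise.* The vectors $b_j$ and $y_j$ are jointly Gaussian, each standard, with $E[b_jy_j^T]=T$. So
$$b_j=Ty_j+(I-TT^T)^{1/2}y'_j,$$
where $y'_j$ is standard Gaussian and independent of $y_j$. The matrix $T$ is fixed during the phase, and the auditor sees $y_j$ only through its signs. Our conditioning therefore leaves the magnitudes of the coordinates of the $y_j$, and the vectors $y'_j$, independent with their original laws. Each magnitude has mean $\kappa$. Hence
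$$b_j=\kappa Ts_j+d_j,$$
where the $d_j$ are independent and centered.

For a unit vector $h$ we have $\|T^Th\|^2+\|(I-TT^T)^{1/2}h\|^2=1$. Thus $\langle h,d_j\rangle$ is distributed as a centered $1$-Lipschitz function of a standard Gaussian vector. Put $X=\sum_j\omega_jd_js_j^T$. For unit $h,h'$, the variable $h^TXh'$ is subgaussian with variance proxy $\sum_j\omega_j^2\langle s_j,h'\rangle^2\le12M$. So it exceeds $11\sqrt{kM}$ with probability at most $e^{-5k}$. By the net bound, except with probability $e^{-k/2}$,
$$\frac{\|X\|}{\kappa M}\le28\sqrt{k/M}\le\frac\Delta2 .$$

*The update.* The new matrix is $g\big(T(I-H')-X/(\kappa M)\big)$. Its norm is at most
$$g\Big(\tfrac12\big(\|I-H\|+\Delta\big)+\tfrac12\Delta\Big)=\tfrac12 .$$
So step 4 does not reject. ∎

*Proof of Theorem 4.* Algorithms 3 and 4 run in polynomial time, and $(k,N,\rho)$ satisfies the conditions of Hypothesis 1. By Lemma 4 and (4), the test accepts planted instances with probability at most $\pi_n+o(1)$.

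In an honest run all phases are typical with probability $1-o(1)$. By Lemma 6, it remains to show that a useful run with typical phases has $G\ge G^*$.

In setting (a), let $\phi$ be the fraction of phases in which at least a $1/2+\theta/2$ fraction of the queries are answered. Usefulness gives $1/2+\theta\le1/2+\theta/2+\phi/2$, so $\phi\ge\theta$. Every gain is at least $1$, so Lemma 5(i) gives
$$G\ge e^{\theta^2(\ln k)^2/100}\ge k^{a+2}.$$

In setting (b), we have $\Delta\le k^{-1/R}/\ln k$. Lemma 5(ii) gives
$$G\ge(4\Delta)^{-R}\ge k\,(\tfrac14\ln k)^R\ge k\ln^2k .$$

So the test accepts null instances with probability at least $p_n-o(1)$. ∎

## 6. DISCUSSION AND FUTURE WORK

For random sum queries, a bound on collusion lets each user have a quota that depends only logarithmically on the number of users and that others cannot consume. Under Hypothesis 1, how much collusion an efficient auditor can tolerate depends on how promptly it must respond. Among polynomially many single-query users, one batch tolerates $n^{1-o(1)}$ colluders, while immediate answers tolerate only $n^{1/2+o(1)}$.

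Several gaps remain. Our attack uses one query per colluder. It shows that the exponent in $n/t^2$ cannot be improved for all $t$, but it does not show that this quota is optimal at each smaller $t$. For constant $t$ and polynomially many users, the exhaustive auditor is itself efficient. For $R$ rounds, the exponents $1/2+1/(2R)$ and $1/2+3/R$ do not meet. For real data the attack gives a very accurate estimate rather than an exact value, so it leaves open whether efficient online auditors can prevent full disclosure alone against larger coalitions.

Finally, our auditors deny queries that overlap heavily with those of other users, as realistic workloads often do, and our guarantee against partial disclosure is for Gaussian data. Bounded collusion for range queries, for max and min queries, and under other priors remains to be understood.

## REFERENCES

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

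[2] F. Chin and G. Özsoyoğlu. Auditing and inference control in statistical databases. *IEEE Trans. Software Eng.*, 1982.

[3] J. Ding and Y. Hua. SQ lower bounds for random sparse planted vector problem. arXiv:2301.11124.

[4] Y. Ding, D. Kunisky, A. Wein, and A. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.

[5] D. Dobkin, A. Jones, and R. Lipton. Secure databases: protection against user influence. *ACM TODS*, 1979.

[6] Y. Eldar, P. Kuppinger, and H. Bölcskei. Block-sparse signals: uncertainty relations and efficient recovery. *IEEE Trans. Signal Process.*, 2010.

[7] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[8] K. Kenthapadi, N. Mishra, and K. Nissim. Simulatable auditing. *PODS*, 2005.

[9] S. C. Khilar. The limits of query monitoring against distributed model extraction. arXiv:2610.13083.

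[10] C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[11] S. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, and R. Motwani. Towards robustness in query auditing. *VLDB*, 2006.

[12] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[13] J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory*, 1966.

[14] I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.*, 2010.

[15] J. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[17] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

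[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[19] T. Wang, Q. Berthet, and Y. Plan. Average-case hardness of RIP certification. *NIPS*, 2016.

[20] S. Zhang and X. He. DProvDB: differentially private query processing with multi-analyst provenance. arXiv:2309.10240.
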